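# Cointegration Episodes: Decomposition and Minimax Dating in Common-Trends Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N+1$ series in common-trends form whose cointegration space may change at every date. Such a system decomposes uniquely into episodes, possibly overlapping intervals that each carry one cointegrating vector. Our main result is the minimax rate for dating all episodes at once. It is $h\{N+\log(T/h)\}$ observations, where $h\ge1$ is the ratio of the transitory to the permanent scale and $T$ exceeds a constant multiple of $hN$. We assume that shocks are sub-Gaussian, that simultaneous relations are not nearly collinear, and that every violation of a relation is visible on a stretch of this length. No minimum spacing between breaks is required. The proof rests on a stability theorem for episodes whose constants do not depend on $N$. The optimal estimator uses the model constants and is not known to be computable in polynomial time. For fixed $N$, a polynomial-time estimator attains the same rate. Another is consistent without separation conditions, under a functional limit theorem and a second-moment bound.

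## 1. Introduction

Cointegration identifies the linear combinations of trending series that contain no stochastic trend (Engle and Granger, 1987; Johansen, 1991). Such relations need not last. Currency pegs are abandoned, markets become integrated, and methods of measurement change. In a system of several series, the relations also need not begin or end together.

Kvist and Vera-Valdés (2026) search for a temporary relation by minimizing the Engle–Granger statistic over windows. They prove that this test is consistent when the relation covers a sufficiently large fixed fraction of the sample, and they use the minimizing window to locate it. Their theory does not say how accurate that location is. They also leave open how to treat a system with several relations, and how to tell a breakdown from a shift in the cointegrating vector. These are parts of one question: which relations held, and from when to when?

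In this paper, we answer that question for systems in common-trends form. First, it is well posed. However the cointegration space changes, there is a unique list of intervals, each carrying one vector, such that the space on any window is spanned by the vectors whose intervals contain it. We call these intervals *episodes*. A relation on one sub-period is therefore the building block of every such system.

Second, we determine how accurately the list can be estimated. Suppose that shocks are sub-Gaussian and that simultaneous relations are not nearly collinear. Suppose also that every violation of a relation is visible on a stretch of $m$ dates, where $m$ is a large enough multiple of

$$h\{N+\log(T/h)\}.$$

Here $h\ge1$ is the ratio of the transitory to the permanent scale. Then, with high probability, one estimator finds every episode longer than $16m$ dates, reports no false episode of that length, and dates both ends of each within $8m$. When $T$ exceeds a constant multiple of $hN$, no estimator improves this order. The bound does not involve the number of episodes or the distance between breaks.

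Third, we examine the natural system version of a window search, which estimates the rank of each window. If ranks are known only up to a displacement of $\delta$ dates, episodes are determined to order $N\delta$ and, in general, no better. For fixed $N$ the loss is a constant, and we obtain two polynomial-time estimators. One is rate-optimal under the conditions above. The other is consistent under a functional limit theorem and a second-moment bound, even with infinitely many breaks.

These are results about rates. The estimator that is optimal for all $N$ is a search over sequences of subspaces, it requires the model constants, and our numerical constants are very conservative.

Section 2 explains the approach and discusses earlier work. Section 3 states the main results, Section 4 gives the rank-based estimators, and Section 5 concludes. Proofs are in Appendices A and B.

## 2. Methodology

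Let $V_t$ be the space of linear combinations that receive no permanent shock at date $t$. A combination is cointegrating on a window if it belongs to $V_t$ at every date of that window.

A changing $V_t$ is usually described by its regimes and their ranks. This loses information. Take three series and two independent vectors $\beta_1,\beta_2$. In one system, $\beta_1$ holds over the first two thirds of the sample and $\beta_2$ over the last two thirds. In another, $\beta_1$ holds throughout and $\beta_2$ over the middle third. Both have the same break dates and the ranks $1,2,1$, but only the second has a relation that spans the sample. Deleting a located window and searching the remainder does not help, because deleting one episode removes part of the other.

Estimating lifetimes is delicate because intersections of subspaces are unstable. An estimate of $V_t$ is slightly rotated, and its changes are slightly displaced in time. An arbitrarily small rotation can destroy an intersection and cut a long episode in two. When breaks are close together, displacement also mixes several relations, and there may be no break-free period in which to separate them.

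We proceed in two steps. Local estimates of the long-run covariance matrix give, for each window, a set of combinations that look stationary there. We then show that all well-conditioned sequences of subspaces that agree with these sets have nearly the same episodes. The second step is deterministic, and it is the main technical contribution.

### 2.1. Relation to the Existing Literature

The paper draws on three lines of work.

The first concerns temporary cointegration in a single equation. Kim (2003), Davidson and Monticini (2010), Martins and Rodrigues (2022), and Kvist and Vera-Valdés (2026) develop tests for it, while Gregory and Hansen (1996) allow a shift in the vector. Kejriwal and Perron (2008) obtain limit distributions for a fixed number of well-separated breaks in a cointegrating regression. Their conclusions are sharper than ours in that setting. Ours are uniform over configurations with many overlapping relations.

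The second concerns changing systems. Hansen (2003) treats error-correction models with finitely many changes at known dates. Andrade et al. (2005) test how many cointegrating directions change at one break, which is the closest econometric precedent for following individual relations. Bierens and Martins (2010) allow smoothly varying vectors at constant rank, and Jochmann and Koop (2015) give a Bayesian treatment of switching rank. We know of no earlier rate for recovering the lifetimes of all relations. The common-trends form is that of Stock and Watson (1988), and the link between cointegration and a singular long-run covariance matrix is used by Phillips and Ouliaris (1988).

The third is persistent homology. The episodes are the barcode of the diagram $V_1\supseteq V_1\cap V_2\subseteq V_2\supseteq\cdots$. Their existence is a special case of Gabriel's (1972) theorem, in the form used by Carlsson and de Silva (2010), and we claim no novelty for that algebra. Our loss function is the bottleneck distance (Cohen-Steiner et al., 2007). Botnan and Lesnick (2018) and Bjerkevik (2016) prove stability of such barcodes under displacement in time. Their theorems require exact algebraic relations, which estimated subspaces do not satisfy. From Bjerkevik we borrow the use of Hall's theorem together with a triangular ordering of intervals. What we add is tolerance of rotations by an angle that does not shrink with the dimension. The result resembles the dimension-free eigenvalue matching for normal matrices of Bhatia et al. (1983). Closeness of rank functions is Patel's (2018) erosion distance, which is known not to control the bottleneck distance in general (Ayhan and Needham, 2025).

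## 3. Theoretical Establishment

A *window* is a non-empty interval of integers $I=[a,b]$, and $I^{\pm k}=[a\mp k,\,b\pm k]$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. We put $p=N+1\ge2$.

**Definition 1 (Model).** We observe

$$X_t=\mu_t+M_t+u_t\in\mathbb R^p,\qquad M_t=\sum_{s=1}^t\eta_s,\qquad t=1,\dots,T. \tag{1}$$

The permanent shocks $\eta_t$ are independent, with mean zero and covariance matrices $\Omega_t$. Put $V_t=\ker\Omega_t$ for $t\in[1,T]$ and $V_t=\{0\}$ otherwise. The cointegration space and rank of a window are

$$V(I)=\bigcap_{t\in I}V_t,\qquad r(I)=\dim V(I).$$

For every window $I$ and every $\beta\in V(I)$, the sequence $\beta^\top\mu_t$ is affine in $t\in I$.

Thus, for $\beta\in V(I)$, the series $\beta^\top X_t$ equals a linear trend plus the transitory term $\beta^\top u_t$ on $I$. With linear-process errors, the model of Kvist and Vera-Valdés (2026) takes this form after a Beveridge–Nelson (1981) decomposition in each regime. There $V_t$ is a line on the stationary segment and zero elsewhere, and any jump at the break is part of $\mu_t$.

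A *configuration* is any sequence of subspaces of $\mathbb R^p$ that is zero outside $[1,T]$. We use the notation $V(I)$ for all configurations. Families of windows may contain repetitions.

**Theorem 3.1 (Decomposition into Episodes).** *For every configuration $V$ there is a unique family $\mathcal B(V)$ of windows that admits vectors $(\beta_J)_{J\in\mathcal B(V)}$ with the following property: for every window $I$, the vectors $\beta_J$ with $J\supseteq I$ form a basis of $V(I)$. The multiplicity of $[a,b]$ in $\mathcal B(V)$ is*

$$r[a,b]-r[a-1,b]-r[a,b+1]+r[a-1,b+1]. \tag{2}$$

*The vector of an episode that is contained in no other episode is unique up to scale.*

A breakdown is an episode that ends without a successor. A shift in the vector is one episode ending as another begins. The last statement shows that timing can identify individual vectors, even where the rank exceeds one.

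**Definition 2 (Dating Error).** The distance $d_B(\mathcal B,\mathcal B')$ is the smallest $D\ge0$ for which there is a one-to-one pairing of some members of $\mathcal B$ with some members of $\mathcal B'$ such that:

- paired windows have both endpoints within $D$ of each other;
- every unpaired window has at most $2D$ dates.

This is the bottleneck metric. Now fix constants $\sigma\ge\omega>0$ and $\kappa\ge1$, and an integer $m\ge1$.

**Assumption 1 (Shocks).**

(i) $\mathbb E\exp(a^\top\eta_t)\le\exp(\kappa^2\omega^2\|a\|^2/2)$ for all $a$ and $t$.

(ii) $\mathbb E\exp(\sum_t a_t^\top u_t)\le\exp(\sigma^2\sum_t\|a_t\|^2/2)$ for all $a_1,\dots,a_T$.

(iii) $\mu_t$ is a non-random sequence plus a step function. The steps have arbitrary random sizes and non-random dates, with at most $p$ steps in any $m$ consecutive dates.

The dependence between $u$ and $\eta$ is unrestricted. For centered Gaussian $u$, part (ii) bounds the largest eigenvalue of the covariance matrix of the whole sequence. Put $h=\sigma/\omega$. A Gaussian first-order autoregression with root $\rho\in[0,1)$ and innovation variance $\omega^2$ satisfies (ii) with $h=1/(1-\rho)$, so $h$ is a mean-reversion time.

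**Assumption 2 (Separation).**

(i) For all windows $I,I'$ with a common date and all $\beta\in V(I)$,

$$\operatorname{dist}(\beta,V(I)\cap V(I'))\le\kappa\operatorname{dist}(\beta,V(I')).$$

(ii) For every window $I$ with $I^{+m}\subseteq[1,T]$ and every $\beta$, there is a window $K\subseteq I^{+m}$ of $m$ dates such that

$$\frac1m\sum_{t\in K}\beta^\top\Omega_t\beta\ge\omega^2\operatorname{dist}(\beta,V(I))^2 .$$

A configuration that satisfies (i) is called *$\kappa$-regular*. Part (i) excludes nearly collinear simultaneous relations, and holds with $\kappa=1$ if the rank never exceeds one. Part (ii) says that a combination which is far from cointegrating on $I$ has a visible trend in or near $I$. Some such condition is needed for a uniform rate, since an arbitrarily small trend variance at one date splits an episode in two.

**Remark 3.1 (Two Examples).** Suppose $\Omega_t$ switches within a fixed finite set of matrices, with spells of at least $m$ dates. Only finitely many subspaces occur, so Assumption 2 holds with $\kappa$ and $\omega$ depending on that set alone. The number of switches is irrelevant.

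Alternatively, take a basis $\beta_1,\dots,\beta_p$ with condition number at most $\kappa_0$ and arbitrary windows $J_1,\dots,J_p\subseteq[1,T]$. Let $V_t=\operatorname{span}\{\beta_i:t\in J_i\}$, and let the non-zero eigenvalues of $\Omega_t$ be at least $2\kappa_0^2\omega^2$. Expanding in the basis gives (i) for $\kappa\ge\kappa_0$. Each $J_i$ that does not contain $[a,b]$ misses all of $(a-m,a]$ or all of $[b,b+m)$. One of these two windows therefore gives (ii), for every $m$. Here breaks may occur on consecutive dates, and the constants do not depend on $p$.

We now construct the estimator. Given $\epsilon\in(0,1]$, put

$$q=\lceil C_0h/\epsilon\rceil,\qquad n=\lceil m/q\rceil+2,$$

where $C_0\ge1$ is the absolute constant of Lemma A.3. Divide the sample into blocks of $q$ dates. A *stretch* $S$ is a union of $n+1$ consecutive full blocks. Form the $n\times p$ matrix of differences of successive block means of $X_t$ in $S$, divide it by $\sqrt{nq}$, and demean its columns. Call the result $Z_S$. For $I\subseteq[1,T]$ define

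$$\mathcal C(I)=\{\beta:\ \|\beta\|\le1,\ \|Z_S\beta\|\le\epsilon\omega/8\text{ for every stretch }S\subseteq I\}, \tag{3}$$

and put $\mathcal C(I)=\{0\}$ for other windows. A configuration $W$ is *compatible* with the data if, for every window $I$,

$$\{\beta\in W(I):\|\beta\|\le1\}\subseteq\mathcal C(I),\qquad \sup_{\beta\in\mathcal C(I^{+2m})}\operatorname{dist}(\beta,W(I))\le\epsilon. \tag{4}$$

Put $\gamma=2\kappa+1$ and $\epsilon_\kappa=\frac13(42\gamma^9)^{-5}$. The estimator $\hat{\mathcal B}$ is $\mathcal B(W)$ for a $\kappa$-regular configuration $W$ that is compatible at $\epsilon=\epsilon_\kappa$. It is empty if there is none. Ties are broken by a fixed ordering of the finitely many possible families. All conditions are semialgebraic, so $\hat{\mathcal B}$ is measurable. Selecting a model that passes all local checks is in the spirit of Frick et al. (2014).

**Theorem 3.2 (Minimax Dating).** *Let $\mathcal P$ be the class of models satisfying Definition 1 and Assumptions 1 and 2, for given $p,T,\sigma,\omega,\kappa,m$.*

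*(i) There is a constant $C_\kappa$, depending only on $\kappa$, with the following property. If $T\ge h$, $\alpha\in(0,1)$ and*

$$m\ge C_\kappa\,h\Big(p+\log\frac{T}{h\alpha}\Big), \tag{5}$$

*then every model in $\mathcal P$ satisfies*

$$\mathbb P\{d_B(\hat{\mathcal B},\mathcal B(V))\le8m\}\ge1-\alpha .$$

*(ii) There is an absolute constant $C$ with the following property. If $T\ge Chp$, then for every estimator $\tilde{\mathcal B}$, some Gaussian model in $\mathcal P$ with $\mu_t=0$ satisfies*

$$\mathbb P\Big\{d_B(\tilde{\mathcal B},\mathcal B(V))\ge 2^{-8}h\Big(p+\log\frac Th\Big)\Big\}\ge\frac38 .$$

For fixed $\kappa$ and $\alpha<3/8$, and the smallest $m$ allowed by (5), the bounds match. The lower bound uses models with at most one episode. Hence recovering the entire history costs no more, in order, than deciding whether a single episode exists.

If all true episodes have more than $32m$ dates, discarding the estimated episodes with at most $16m$ dates gives their exact number, on the event in (i).

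The upper bound follows from the next result, which is deterministic.

**Theorem 3.3 (Stability under Rotation and Displacement).** *Let $V$ and $W$ be $\kappa$-regular configurations, and let $\delta\ge1$ be an integer. Suppose that, for every window $I$, each unit vector of $V(I^{+\delta})$ is within $\epsilon_\kappa$ of $W(I)$, and each unit vector of $W(I^{+\delta})$ is within $\epsilon_\kappa$ of $V(I)$. Then*

$$d_B(\mathcal B(V),\mathcal B(W))\le4\delta .$$

Neither $\epsilon_\kappa$ nor the factor $4$ depends on $p$ or $T$. An angle of constant size can be achieved from a number of block means of order $p+\log(T/h)$, which explains the rate.

## 4. Practical Guide: Working with Window Ranks

Equation (2) suggests estimating episodes from ranks alone. Applied to estimated ranks, it can give negative multiplicities, so more care is needed.

Call two integer-valued functions on windows *$\delta$-close* if $f(I^{+\delta})\le g(I)$ and $g(I^{+\delta})\le f(I)$ for all $I$. The *counting function* of a family assigns to $I$ the number of its members that contain $I$. By Theorem 3.1, $r$ is the counting function of $\mathcal B(V)$.

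Let $\hat r$ be a rank estimate, set to zero on windows not contained in $[1,T]$. Given $\delta$, put $L=9p\delta$ and $B_k=(kL,(k+1)L]$. Call $I$ *certified* if $\hat r(I^{+\delta})=\hat r(I^{-\delta})$, and write $\varrho(I)$ for the common value. The *rank rule* has three steps.

1. For each $k$, choose $a_k\in B_k$ such that, for every $j\ge k+2$, the window $[a_k,b]$ is certified for more than half of the dates $b\in B_j$.
2. For $j\ge k+2$, choose $b_{kj}\in B_j$ such that $[a_{k-1},b_{kj}]$ and $[a_k,b_{kj}]$ are both certified. Put $g_{kj}=\varrho[a_k,b_{kj}]-\varrho[a_{k-1},b_{kj}]$.
3. Report $g_{kj}-g_{k,j+1}$ copies of $[a_k,b_{kj}]$.

The earliest admissible date is always chosen. The rule fails if a choice is impossible or a multiplicity is negative. It uses $O(T^2)$ values of $\hat r$.

**Proposition 4.1 (What Ranks Determine).**

*(i) Let $\mathcal B$ be a family of windows in $[1,T]$ that covers no date more than $p$ times and whose counting function is $\delta$-close to $\hat r$. Then the rank rule does not fail. Its output covers no date more than $p$ times and is within $18p\delta$ of $\mathcal B$.*

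*(ii) If $T>2N\delta$, there are two $1$-regular configurations whose rank functions are $\delta$-close and whose episodes are at distance at least $N\delta/2$.*

Thus a method that knows only a $\delta$-close rank function cannot guarantee an error below $N\delta/4$. Theorem 3.2 avoids this factor by using the subspaces themselves. For a few series the factor is harmless.

For the first estimator, use (3) with $\epsilon=1/(4p)$. For $I\subseteq[1,T]$, consider the semidefinite program

$$\max\{\operatorname{tr}P:\ 0\preceq P\preceq \mathrm{Id},\ \|Z_SP\|\le\epsilon\omega/8\text{ for every stretch }S\subseteq I\}. \tag{6}$$

Compute its value with error below $1/4$, and let $\hat r(I)$ be the nearest integer. Apply the rank rule with $\delta=2m$.

**Theorem 4.1 (Polynomial-Time Dating).** *Let Definition 1, Assumption 1 and Assumption 2(ii) hold. Suppose $T\ge h$ and (5) holds with $C_\kappa$ replaced by a sufficiently large constant depending on $\kappa$ and $p$. With probability at least $1-\alpha$, this estimator is within $36pm$ of $\mathcal B(V)$.*

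For fixed $N$, this is the optimal order, and Assumption 2(i) is not needed.

The second estimator requires no model constants. Let $R(I)$ be the matrix of residual sums of squares and products from regressing $X_t$ on $(1,t)$ over $I\subseteq[1,T]$. Let $\hat r(I)$ be the number of eigenvalues of $R(I)$ not exceeding $T^{3/2}$. Run the rank rule for $\delta=1,2,\dots$. Return the first output that covers no date more than $p$ times and whose counting function is $(18p+1)\delta$-close to $\hat r$. By Proposition 4.1(i), applied to the empty family, the search stops by $\delta=T$.

**Theorem 4.2 (Consistency without Separation).** *Let $N$ be fixed, and let Definition 1 hold for each $T$. Suppose that:*

*(a) $\Omega_t=T\int_{(t-1)/T}^{t/T}\Omega(s)\,ds$ for an integrable positive semidefinite function $\Omega$;*

*(b) $\sum_t\mathbb E\|u_t\|^2=O(T)$;*

*(c) after subtracting a linear trend, $T^{-1/2}X_{\lceil Ts\rceil}$ converges in distribution in $L^2[0,1]$ to a process $Y$. This process is the sum of a continuous local martingale with quadratic variation $\int_0^s\Omega$ and a right-continuous process of bounded variation.*

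*Then the second estimator is within $o_p(T)$ of $\mathcal B(V)$.*

The function $\Omega$ may have infinitely many discontinuities, and its kernels may meet at arbitrarily small angles. The conclusion holds for each such function, with no uniform rate.

## 5. Conclusion

A system in common-trends form has a unique list of cointegration episodes. Under sub-Gaussian shocks and Assumption 2, with $m$ of order $h\{N+\log(T/h)\}$, all episodes can be dated to that order. For $T$ above a constant multiple of $hN$, the order is optimal.

Three limitations remain. First, we have no polynomial-time estimator that attains this rate when $N$ grows, and we have not studied tuning or performance by simulation. Second, Assumption 2(ii) asks for each violation to be visible on a single stretch, which is stronger than asking for enough trend variance in total. Third, the transitory component is uniformly controlled. An error-correction system that begins a regime far from its new equilibrium has a large transient, and Theorem 3.2 does not cover it.

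## Appendix A. Supporting Lemmas and Proofs

Lemma A.1 constructs coordinates indexed by windows. Lemma A.2 shows that these coordinates grow at most geometrically, at a rate independent of the dimension. Together they give Theorems 3.1 and 3.3. Lemma A.3 shows that the true configuration is compatible with the data. The lower bound is proved last.

### A.1. Coordinates and the Decomposition

Fix a configuration $V$ and an integer $\delta\ge1$. A *cell* is a pair $c=(i,j)\in\mathbb Z^2$ whose *level* $\ell(c)=i+j$ is non-negative. Cells are ordered coordinatewise. Write $e_1=(1,0)$, $e_2=(0,1)$ and $\mathbf 1=(1,1)$, and put

$$I_c=[-i\delta,j\delta],\qquad V^c=V(I_c),\qquad r^c=\dim V^c .$$

Then $d\ge c$ implies $V^d\subseteq V^c$, and $I_{c+\mathbf1}=I_c^{+\delta}$. Let $E^c$ be the orthogonal complement of $V^{c+e_1}+V^{c+e_2}$ in $V^c$.

**Lemma A.1 (Coordinates).** *For every cell $c$,*

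$$\dim E^c=r^c-r^{c+e_1}-r^{c+e_2}+r^{c+\mathbf1},\qquad V^c=\bigoplus_{d\ge c}E^d .$$

*Proof.* Since $I_{c+e_1}\cup I_{c+e_2}=I_{c+\mathbf1}$, we have $V^{c+e_1}\cap V^{c+e_2}=V^{c+\mathbf1}$. This gives the dimension. Only finitely many $V^c$ are non-zero, so downward induction on the level shows that the spaces $E^d$, $d\ge c$, span $V^c$. Their dimensions telescope to $r^c$, so the sum is direct. ∎

*Proof of Theorem 3.1.* Take $\delta=1$, so that cells correspond to windows. List $I_c$ with multiplicity $\dim E^c$ and attach a basis of $E^c$ to its copies. Lemma A.1 gives the basis property.

Any family with that property has counting function $r$. Inclusion–exclusion then gives (2), and hence uniqueness. Finally, if no other episode contains $J$, then $V(J)$ is a line, and $\beta_J$ must span it. ∎

For general $\delta$, an episode $[a,b]$ contains $I_c$ exactly when $(\lfloor-a/\delta\rfloor,\lfloor b/\delta\rfloor)\ge c$. Call this pair the cell of the episode, whenever it is a cell. By inclusion–exclusion, $\dim E^c$ is the number of episodes with cell $c$.

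For $v\in V^c$, write $v=\sum_{d\ge c}[v]_d$ with $[v]_d\in E^d$, and put $[v]_d=0$ if $d\not\ge c$. We call $c$ the *base* of this expansion. If $c\le c'$ and $v\in V^{c'}$, the expansions with bases $c$ and $c'$ agree.

**Lemma A.2 (Geometric Growth).** *Let $V$ be $\kappa$-regular, $v\in V^c$ and $k\ge0$. There are vectors $v_d\in V^d$, indexed by the cells $d\ge c$ of level $\ell(c)+k$, such that*

$$v=\sum_{\ell(d)<\ell(c)+k}[v]_d+\sum_{\ell(d)=\ell(c)+k}v_d,\qquad \sum_d\|v_d\|\le\gamma^k\|v\| .$$

*Moreover, $\sum_{\ell(d)=\ell(c)+k}\|[v]_d\|\le\gamma^k\|v\|$.*

*Proof.* Any $w\in V^{d+e_1}+V^{d+e_2}$ can be written as $w_1+w_2$, with $w_i\in V^{d+e_i}$ and $w_1$ orthogonal to $V^{d+\mathbf1}$. The two windows share a date, so regularity gives

$$\|w_1\|\le\kappa\operatorname{dist}(w_1,V^{d+e_2})\le\kappa\|w\| .$$

Hence $\|w_1\|+\|w_2\|\le\gamma\|w\|$.

We use induction on $k$, the case $k=0$ being trivial. Split each $v_d$ into its orthogonal projection on $E^d$ and a remainder $w$, and split $w$ as above. Collecting terms at the next level multiplies the sum of norms by at most $\gamma$. These new terms have no coordinates at level $\ell(c)+k$ or below. The projection of $v_d$ on $E^d$ is therefore $[v]_d$, which proves both the induction step and the last assertion. ∎

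### A.2. Proof of the Stability Theorem

*Proof of Theorem 3.3.* Write $\epsilon=\epsilon_\kappa$. Let $W^d$ and $F^d$ be the analogues of $V^d$ and $E^d$ for $W$. Brackets refer to coordinates in $V$. For a cell $c$ of level at least $4$, define its neighborhood

$$\Gamma(c)=\{d:\ d\ge c-\mathbf1,\ \ell(d)\le\ell(c)+2\}.$$

We construct an injective linear map that sends each $E^c$ into the spaces $F^d$, $d\in\Gamma(c)$. Counting dimensions will then give a pairing.

*Step 1. Passing from $V$ to $W$ and back.* Let $v\in E^c$, and let $\tilde v$ be its orthogonal projection on $W^{c-\mathbf1}$. By hypothesis, $\|v-\tilde v\|\le\epsilon\|v\|$. Apply Lemma A.2 to $\tilde v$ in $W$, with base $c-\mathbf1$ and $k=5$:

$$\tilde v=\sum_{d\in\Gamma(c)}G_{dc}v+\sum_{\ell(d)=\ell(c)+3}\tilde v_d .$$

Here $G_{dc}v\in F^d$ is a coordinate of $\tilde v$, and so is linear in $v$, while $\tilde v_d\in W^d$.

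Let $Q_d$ be the orthogonal projection on $V^{d-\mathbf1}$. By hypothesis, $\|w-Q_dw\|\le\epsilon\|w\|$ for $w\in W^d$. Define

$$H_cv=\sum_{d\in\Gamma(c)}Q_dG_{dc}v,\qquad z=\sum_{\ell(d)=\ell(c)+3}Q_d\tilde v_d .$$

The vectors $v$, $H_cv$ and $z$ all lie in $V^{c-2\cdot\mathbf1}$. Since $\gamma\ge3$, Lemma A.2 gives

$$\|H_cv\|\le\sum_{k=0}^4\gamma^k\|v\|\le2\gamma^4\|v\|, \tag{A.1}$$

$$\|v-H_cv-z\|\le\epsilon\Big(1+\sum_{k=0}^5\gamma^k\Big)\|v\|\le2\gamma^5\epsilon\|v\| . \tag{A.2}$$

*Step 2. Approximate triangularity.* Take coordinates with base $c-2\cdot\mathbf1$. For a cell $f\ge c-2\cdot\mathbf1$, Lemma A.2 bounds the norm of the map $[\,\cdot\,]_f$ by $\gamma^{\ell(f)-\ell(c)+4}$.

Each term of $z$ lies in a space $V^{d-\mathbf1}$ of level $\ell(c)+1$. Hence $[z]_f=0$ when $\ell(f)\le\ell(c)$. Also $[v]_f=v\,1\{f=c\}$. From (A.2) and (A.1), respectively,

$$\big\|[H_cv]_f-v\,1\{f=c\}\big\|\le2\gamma^9\epsilon\|v\|\quad\text{if }\ell(f)\le\ell(c), \tag{A.3}$$

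$$\big\|[H_cv]_f\big\|\le2\gamma^{8+k}\|v\|\quad\text{if }\ell(f)=\ell(c)+k,\ k\ge1. \tag{A.4}$$

*Step 3. Injectivity.* Let $v_c\in E^c$ be given for the cells of level at least $4$, and suppose that

$$\sum_{c:\,d\in\Gamma(c)}G_{dc}v_c=0\quad\text{for every }d. \tag{A.5}$$

Fix a cell $f$. Apply $Q_d$ to (A.5), take the $f$-coordinate with base $d-\mathbf1$, and sum over $d$. For $d\in\Gamma(c)$ we have $d-\mathbf1\ge c-2\cdot\mathbf1$, so these coordinates agree with those of Step 2. Therefore

$$\sum_{c\le f+2\cdot\mathbf1}[H_cv_c]_f=0 . \tag{A.6}$$

Put $\theta=(42\gamma^9)^{-1}$, so that $\epsilon=\theta^5/3$. Suppose some $v_c$ is non-zero, and choose $f$ to maximize $\theta^{\ell(f)}\|v_f\|$.

For each $k\ge-4$, at most $k+5$ cells in (A.6) have level $\ell(f)-k$, and each satisfies $\|v_c\|\le\theta^k\|v_f\|$. Insert (A.3) and (A.4) into (A.6) and divide by $\|v_f\|$. Since $\sum_{k\ge1}(k+5)x^k\le7x$ for $0\le x\le1/10$, we obtain

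$$\begin{aligned}1&\le2\gamma^9\epsilon\sum_{k=-4}^{0}(k+5)\theta^k+2\gamma^8\sum_{k\ge1}(k+5)(\gamma\theta)^k\\&\le30\gamma^9\theta^{-4}\epsilon+14\gamma^9\theta\le\frac23 .\end{aligned}$$

This is a contradiction, so (A.5) forces every $v_c$ to vanish. Consequently, for every set $\mathcal A$ of cells of level at least $4$,

$$\sum_{c\in\mathcal A}\dim E^c\le\sum_{d\in\bigcup_{c\in\mathcal A}\Gamma(c)}\dim F^d . \tag{A.7}$$

*Step 4. The pairing.* Call an episode *long* if it has a cell of level at least $4$. Every other episode has at most $5\delta$ dates. If $d\in\Gamma(c)$, both coordinates of $d-c$ lie in $[-1,3]$. Episodes with cells $c$ and $d$ therefore have endpoints within $4\delta$.

Join an episode of $V$ to an episode of $W$ when both endpoints are within $4\delta$. By (A.7), every set of long episodes of $V$ has at least as many neighbors as members. Hall's (1935) theorem gives a matching that covers all long episodes of $V$. By symmetry, another matching covers all long episodes of $W$.

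In a finite bipartite graph, if a set of vertices on each side can be covered by a matching, then one matching covers both sets (Mendelsohn and Dulmage, 1958). That matching shows $d_B\le4\delta$. ∎

### A.3. Proof of the Upper Bound

We use two standard concentration bounds. Here $C$ is an absolute constant and $x\ge1$, and each bound holds with probability at least $1-e^{-x}$.

**(C1)** If an $n_1\times n_2$ random matrix $A$ satisfies $\mathbb E\exp(a^\top Ab)\le\exp(s^2\|a\|^2\|b\|^2/2)$ for all $a,b$, then

$$\|A\|\le Cs\sqrt{n_1+n_2+x}.$$

**(C2)** If at most $n$ independent vectors $g_j\in\mathbb R^p$ satisfy $\mathbb E\exp(a^\top g_j)\le\exp(s^2\|a\|^2/2)$ for all $a$, and $p+x\le n$, then

$$\Big\|\sum_j(g_jg_j^\top-\mathbb Eg_jg_j^\top)\Big\|\le Cs^2\sqrt{n(p+x)}.$$

For fixed unit vectors, these are the sub-Gaussian tail bound and Bernstein's inequality. A union bound over $1/4$-nets gives the operator norms (Vershynin, 2018, Sections 2.8, 4.4 and 4.6).

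**Lemma A.3 (The Truth Is Compatible).** *There are absolute constants $C_0,C_1$ with the following property. Let Definition 1, Assumption 1 and Assumption 2(ii) hold. Let $T\ge h$, $\epsilon\in(0,1]$, $\alpha\in(0,1)$ and $\lambda=p+\log(T/(h\alpha))$. If $m\ge C_1\kappa^4\epsilon^{-5}h\lambda$, then $V$ satisfies (4) for all windows, with probability at least $1-\alpha$.*

*Proof.* Put $\tau=\epsilon\omega/8$. We choose $C_0$ first and $C_1$ afterwards. For large $C_1$ we have $3q\le m$, so that $nq\le m+3q\le2m$ and a stretch has at most $3m$ dates. Also,

$$n\ge C_1(C_0+1)^{-1}\kappa^4\epsilon^{-4}\lambda .$$

*Step 1. The components of $Z_S$.* Before demeaning, $Z_S$ is a sum $A+G+U$ of matrices formed from $\mu$, $M$ and $u$. The columns of $A$ and the constant vector lie in a non-random subspace of $\mathbb R^n$ of dimension at most $5p$. Indeed, the non-random part of $\mu$ contributes $p$ vectors, and each of at most $3p$ steps contributes one. Let $\Pi$ be the orthogonal projection on this subspace.

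Row $j$ of $G$ is $(nq)^{-1/2}\sum_sw_{js}\eta_s^\top$, with non-negative weights supported on blocks $j$ and $j+1$ of the stretch. They satisfy $\sum_sw_{js}=q$ and $\sum_jw_{js}\le1$. A date in an interior block has at most two non-zero weights, and these sum to one. Thus

$$\mathbb E\|G\beta\|^2\ge\frac1{2nq}\sum_{s\text{ in interior blocks}}\beta^\top\Omega_s\beta . \tag{A.8}$$

*Step 2. Concentration.* By the Cauchy–Schwarz inequality, $\sum_s(\sum_ja_jw_{js})^2\le q\|a\|^2$. Hence $G$ satisfies the hypothesis of (C1) with $s^2=\kappa^2\omega^2/n$. The same holds for $\Pi G$, viewed in an orthonormal basis of the range of $\Pi$.

By Assumption 1(ii), $U$ satisfies that hypothesis with $s^2=4\sigma^2/(nq^2)$. The even rows of $\sqrt n\,G$ are independent and satisfy the hypothesis of (C2) with $s=\kappa\omega$, and so do the odd rows.

There are at most $T/h$ stretches. Take $x=\log(4T/(h\alpha))$. With probability at least $1-\alpha$, every stretch satisfies

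$$\|U\|\le\frac{C\sigma}{q},\qquad\|\Pi G\|\le C\kappa\omega\sqrt{\frac\lambda n},\qquad\|G^\top G-\mathbb EG^\top G\|\le C\kappa^2\omega^2\sqrt{\frac\lambda n}.$$

For large $C_0$, and then large $C_1$, these bounds are at most $\tau$, $\tau$ and $7\tau^2$, respectively. We work on this event.

*Step 3. True relations pass.* Let $\beta\in V(I)$, $\|\beta\|\le1$ and $S\subseteq I$. Almost surely each $\eta_s$ lies in the range of $\Omega_s$, so $G\beta=0$. The vector $A\beta$ is constant because $\beta^\top\mu_t$ is affine on $I$, and demeaning removes it. Hence $\|Z_S\beta\|\le\|U\|\le\tau$. This is the first condition in (4).

*Step 4. Every vector that passes is close to a true relation.* Let $\beta\in\mathcal C(I^{+2m})$. We may assume $I^{+2m}\subseteq[1,T]$, since otherwise $\beta=0$. Let $K$ be the window given by Assumption 2(ii), and let $S$ be the stretch whose second block contains the first date of $K$.

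The $n-1$ interior blocks of $S$ cover $K$, and $S\subseteq K^{+3q}\subseteq I^{+2m}$. Therefore

$$\tau\ge\|(\mathrm{Id}-\Pi)Z_S\beta\|=\|(\mathrm{Id}-\Pi)(G+U)\beta\|\ge\|G\beta\|-2\tau .$$

Using (A.8) and $nq\le2m$, and taking the expectation with $\beta$ held fixed,

$$\frac{\omega^2}4\operatorname{dist}(\beta,V(I))^2\le\beta^\top\mathbb E[G^\top G]\beta\le9\tau^2+7\tau^2 .$$

Thus $\operatorname{dist}(\beta,V(I))\le8\tau/\omega=\epsilon$. ∎

*Proof of Theorem 3.2(i).* Take $C_\kappa=C_1\kappa^4\epsilon_\kappa^{-5}$. By Lemma A.3, $V$ is compatible with probability at least $1-\alpha$. On that event the estimator uses some compatible $\kappa$-regular configuration $W$.

A unit vector of $V(I^{+2m})$ lies in $\mathcal C(I^{+2m})$, and so is within $\epsilon_\kappa$ of $W(I)$. The same holds with $V$ and $W$ interchanged. Theorem 3.3 with $\delta=2m$ gives the result. ∎

### A.4. Proof of the Lower Bound

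*Proof of Theorem 3.2(ii).* We use the standard second-moment method for a mixture of alternatives (Ingster and Suslina, 2003). In this proof, put

$$R=T/h,\qquad q=\lceil h/2\rceil,\qquad n=\lfloor\max(p,\log R)/8\rfloor .$$

Then $h/2\le q\le h$. If $R\ge Cp$ with $C$ large, then $n\ge2$ and $n\ge(p+\log R)/32$. The sample then contains $B\ge R/\max(p,\log R)$ disjoint groups of $n+1$ consecutive blocks of $q$ dates.

*Step 1. The models.* Let $\mu_t=0$ and let the $\eta_t$ be Gaussian. The null model has $\Omega_t=\omega^2\mathrm{Id}$ and no episodes.

An alternative is specified by a group and a unit vector $\beta$. On the window $J$ formed by the first $n$ blocks of that group, put $\Omega_t=\omega^2(\mathrm{Id}-\beta\beta^\top)$. Elsewhere, keep $\Omega_t=\omega^2\mathrm{Id}$. The only episode is $J$, which has $nq$ dates.

For the blocks $j$ in $J$, let $\zeta_j$ be independent $N(0,q\omega^2/16)$ variables, independent of $\eta$. Put $\zeta_j=0$ for all other $j$, and for all $j$ under the null. Define

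$$X_t=Y_{\lfloor t/q\rfloor},\qquad Y_j=M_{jq}+\zeta_j\beta,\qquad Y_0=0 .$$

This is (1) with $u_t=\zeta_{\lfloor t/q\rfloor}\beta-(M_t-M_{q\lfloor t/q\rfloor})$.

If $\sum_t\|a_t\|^2=1$, the two terms of $u_t$ contribute Gaussian variables to $\sum_ta_t^\top u_t$, with standard deviations at most $q\omega/4$ and $(q-1)\omega$. These add to less than $\sigma$, so Assumption 1 holds.

Assumption 2(i) holds because the rank is at most one. Assumption 2(ii) is immediate under the null and for $I\subseteq J$. For any other $I$, the window $I^{+m}$ contains $m$ consecutive dates outside $J$, which give the required bound. Thus all these models belong to $\mathcal P$.

*Step 2. Likelihood ratios.* Under the null, the vectors $(Y_j-Y_{j-1})/(\omega\sqrt q)$ are independent and standard normal. An alternative changes their law only within its group and in the direction $\beta$. There the $n+1$ components have covariance matrix

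$$\Sigma=D\operatorname{diag}(1/16,\dots,1/16,1)D^\top,$$

where $D$ has ones on the diagonal and minus ones just below it. Hence $\det\Sigma=16^{-n}$ and $0\prec\Sigma\preceq\frac54\mathrm{Id}$. With $\Delta=\mathrm{Id}-\Sigma$,

$$\det(\mathrm{Id}-\Delta^2)=\det\Sigma\,\det(2\,\mathrm{Id}-\Sigma)\ge16^{-n}(3/4)^{n+1}\ge e^{-4n}.$$

The covariance matrix of the whole group is $\mathrm{Id}-\Delta\otimes\beta\beta^\top$. Let $\Lambda_\beta$ and $\Lambda_{\beta'}$ be the likelihood ratios of two alternatives on the same group, and put $y=(\beta^\top\beta')^2$. Gaussian integration and the inequality $1-ya\ge(1-a)^y$, valid for $a,y\in[0,1]$, give

$$\mathbb E_0\Lambda_\beta\Lambda_{\beta'}=\det(\mathrm{Id}-y\Delta^2)^{-1/2}\le e^{2ny}.$$

Likelihood ratios on different groups are independent under the null, with mean one.

*Step 3. The mixture.* Choose the group uniformly, and choose $\beta$ uniformly from $\{\pm p^{-1/2}\}^p$. For independent draws, $\sqrt p\,\beta^\top\beta'$ is sub-Gaussian with variance proxy one, so $\mathbb Ee^{py/4}\le\sqrt2$. Since $y\le1$, the chi-squared divergence of the mixture from the null is at most

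$$\sqrt2\,B^{-1}\exp\{(2n-p/4)_+\}.$$

If $p\ge\log R$, this is at most $\sqrt2\,p/R$. Otherwise it is at most $\sqrt2\,R^{-3/4}\log R$. For large $C$, both are at most $1/4$, and the total variation distance is then at most $1/4$.

Every alternative family $\{J\}$ is at distance $nq/2$ from the empty family. Consider the test that rejects when $d_B(\tilde{\mathcal B},\emptyset)\ge nq/4$. Its null error and its average alternative error sum to at least $3/4$. By the triangle inequality, either error implies a dating error of at least $nq/4$. Some model therefore has such a dating error with probability at least $3/8$. Finally, $nq/4\ge2^{-8}h(p+\log R)$. ∎

## Appendix B. Proofs for the Rank-Based Estimators

*Proof of Proposition 4.1.* For (i), let $r$ be the counting function of $\mathcal B$. Closeness gives

$$r(I^{+2\delta})\le\hat r(I^{+\delta})\le r(I)\le\hat r(I^{-\delta})\le r(I^{-2\delta}).$$

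Thus $\varrho(I)=r(I)$ for certified windows, and $I$ is certified whenever the two outer terms agree.

Fix $k$. If $a\in B_k$ and $b\in B_j$ with $j\ge k+2$, then $[a,b]^{-2\delta}$ contains the date $(k+1)L+2\delta$. At most $p$ members of $\mathcal B$ contain that date. The outer terms can differ only if one of these members starts in $(a-2\delta,a+2\delta]$ or ends in $[b-2\delta,b+2\delta)$.

This excludes at most $4p\delta<L/2$ values of $a$, and at most as many values of $b$. Hence $a_k$ exists. Two subsets of $B_j$ that each contain more than half of its dates intersect, so $b_{kj}$ exists.

Now $g_{kj}$ counts the members that start in $(a_{k-1},a_k]$ and end at or after $b_{kj}$. The reported copies of $[a_k,b_{kj}]$ therefore correspond exactly to the members that start in $(a_{k-1},a_k]$ and end in $[b_{kj},b_{k,j+1})$. Each copy is contained in its partner, and their endpoints differ by less than $2L$.

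Any remaining member starts after $a_{k-1}$ and ends before $b_{k,k+2}$ for some $k$, so it has fewer than $4L$ dates. The distance is therefore at most $2L=18p\delta$.

For (ii), put $t_0=N\delta+1$ and $J_i=[t_0-i\delta,t_0+i\delta]$ for $i=1,\dots,N$. The first configuration has these episodes, carried by the first $N$ coordinate vectors. The second also has $J_0=[t_0,t_0+N\delta]$, carried by the last coordinate vector. Both are $1$-regular. Let $r\le r'$ be their rank functions.

It suffices to show $r'(I^{+\delta})\le r(I)$. This is clear unless $I^{+\delta}\subseteq J_0$. In that case, write $I=[a,b]$ and $i=\lceil(b-t_0)/\delta\rceil$, which lies in $[1,N-1]$. Then $J_i$ contains $I$ but not $I^{+\delta}$, so

$$r(I)\ge r(I^{+\delta})+1=r'(I^{+\delta}).$$

Leaving $J_0$ unpaired costs at least $N\delta/2$. Pairing it with $J_i$ costs $\max(i,N-i)\,\delta\ge N\delta/2$. ∎

*Proof of Theorem 4.1.* Apply Lemma A.3 with $\epsilon=1/(4p)$, and work on its event. The orthogonal projection $\Pi_I$ on $V(I)$ is feasible in (6). Hence $\hat r(I)\ge r(I)$.

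Suppose $I^{+2m}\subseteq[1,T]$. Any $P$ that is feasible for $I^{+2m}$ maps the unit ball into $\mathcal C(I^{+2m})$. By (4), $\|(\mathrm{Id}-\Pi_I)P\|\le\epsilon$, so

$$\operatorname{tr}P=\operatorname{tr}(\Pi_IP)+\operatorname{tr}\{(\mathrm{Id}-\Pi_I)P\}\le r(I)+p\epsilon=r(I)+\tfrac14 .$$

Hence $\hat r(I^{+2m})\le r(I)$. This inequality is trivial for the other windows. The two functions are therefore $2m$-close, and Proposition 4.1(i) applies. ∎

*Proof of Theorem 4.2.*

*Step 1. The estimated ranks are close to the true ranks.* By (b), $\sum_t\|u_t\|^2\le T^{3/2}$ with probability tending to one. On that event, every unit vector $\beta\in V(I)$ satisfies $\beta^\top R(I)\beta\le T^{3/2}$. Hence $\hat r(I)\ge r(I)$ for all windows.

Fix an integer $k$. Consider the finitely many intervals $A\subseteq[0,1]$ with distinct endpoints in $k^{-1}\mathbb Z$. Put $I_A=\{t\in[1,T]:t/T\in A\}$ and $V_A=\ker\int_A\Omega$. By (c) and the continuous mapping theorem,

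$$T^{-2}R(I_A)\Rightarrow\int_AY^\perp(s)Y^\perp(s)^\top ds,$$

where $Y^\perp$ is $Y$ linearly detrended on $A$.

We use the quadratic-variation argument of Kvist and Vera-Valdés (2026, Lemma A.1). If $\beta$ lies in the kernel of this limit, then $\beta^\top Y$ is affine on the interior of $A$. Its continuous martingale part then has bounded variation there, and hence zero quadratic variation. Thus $\beta\in V_A$. Quadratic variation is a matrix identity for the path, so this holds almost surely for all $\beta$ at once. It follows that $\hat r(I_A)\le\dim V_A$ for every $A$, with probability tending to one.

Put $\delta=\lceil T/k\rceil+1$, and take $I=[a,b]$ with $I^{+\delta}\subseteq[1,T]$. Let $A$ be the smallest of these intervals that contains $[(a-1)/T,b/T]$. Then $V_A\subseteq V(I)$ by (a), and $I_A\subseteq I^{+\delta}$. Since $R(\cdot)$ increases with the window in the semidefinite order,

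$$\hat r(I^{+\delta})\le\hat r(I_A)\le\dim V_A\le r(I).$$

For other windows, $\hat r(I^{+\delta})=0$. Hence $\hat r$ and $r$ are $\delta$-close with probability tending to one.

*Step 2. The selected output.* If two families are within an integer distance $D$, their counting functions are $D$-close. Indeed, a member containing $I^{+D}$ must be paired, and its partner contains $I$. Closeness parameters add under composition.

By Proposition 4.1(i), the output at $\delta$ therefore passes the stopping criterion, and the search stops no later than $\delta$. Counting functions decrease with the window, so their closeness to $\hat r$ persists when the parameter is increased. Thus both the selected family and $\mathcal B(V)$ have counting functions that are $\delta'$-close to $\hat r$, where $\delta'=(18p+1)\delta$.

Apply Proposition 4.1(i) to each family with $\delta'$. Both are within $18p\delta'$ of the same output, so their distance is at most

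$$36p(18p+1)(\lceil T/k\rceil+1).$$

Since $k$ is arbitrary, the distance is $o_p(T)$. ∎
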